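\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Universality of inverse reinforcement learning for the stochastic
linear-quadratic problem with unmatched control-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

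\begin{abstract}
This article asks how much of Kalman's inverse optimal control theory survives in inverse reinforcement learning for the system $dX=(AX+Bu)ds+(CX+Du)dW$, with $B$ of full column rank. A learner fixes a control weight and seeks an equivalent weight, that is, a state weight for which the expert's stabilizing gain is optimal. We first characterize the existence of a positive definite equivalent weight by a return difference inequality with a matrix multiplier. Whenever an equivalent weight exists, there is one of rank at most $r=\rank[B~D]$, and this is sharp for every $(B,D)$ in state dimension at least $2r+1$. If the noise is matched ($\ran D\subseteq\ran B$) and a nonresonance condition holds, the multiplier is unique. A model-based policy iteration, started from a positive definite weight strictly below an equivalent one, then finds an exact equivalent weight in finitely many steps. Our main result is that every unmatched pair $(B,D)$ is universal: after states are appended, the solution set of any strict linear matrix inequality is a projection of the set of positive definite equivalent weights of some system and gain. Consequently, with one input and one Brownian motion, deciding whether a gain is optimal is polynomial-time Turing equivalent to semidefinite feasibility, and all equivalent weights can be doubly exponentially large.
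\end{abstract}

\end{frontmatter}

\section{Introduction}

Inverse reinforcement learning (IRL) \cite{ng} and inverse optimal control seek a cost that explains an observed behavior. For deterministic linear-quadratic (LQ) control, this problem has a classical solution. Kalman \cite{kalman} showed that a stabilizing feedback of a controllable single-input system is optimal exactly when it satisfies a return difference inequality. One spectral factorization then produces a cost that penalizes a single output. Molinari \cite{molinari} and Fujii and Narazaki \cite{fujii} treated several inputs. Boyd et al.\ \cite{boyd} wrote the problem as a linear matrix inequality (LMI), and Nguyen and Dao \cite{nguyen} developed a data-driven convex formulation.

More recent work has turned to learning algorithms and to multiplicative noise. Xue et al.\ \cite{xue} proposed an expert-imitation iteration for deterministic systems. Sun and Jia \cite{sunjia} formulated the IRL problem for It\^o systems with state- and control-dependent noise. They proposed an iteration that raises the state weight through Lyapunov equations, and they described the nonuniqueness of the weight by matrix equations. Du et al.\ \cite{du} added Poisson jumps, and Cao et al.\ \cite{cao} considered mean-field problems. G\"unther et al.\ \cite{gunther} represented all consistent costs of a stochastic LQ game as the intersection of a kernel with a cone of admissible weights.

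These descriptions place the stochastic problem inside semidefinite programming. They leave open whether it has the special structure found by Kalman: an input-output criterion, a cost with few outputs, and a solution by one Riccati equation.

In this article, we show that the answer depends on whether the control-dependent noise is \emph{matched}, meaning that $\ran D\subseteq\ran B$. Throughout, the control weight is fixed and $B\in\R^{n\times m}$ has rank $m$.

Firstly, we give a return difference criterion for arbitrary $D$ (Theorem \ref{th:crit}). We prove that $r=\rank[B~D]$ outputs suffice whenever the problem is solvable, and that they can be necessary for every $(B,D)$ with $n\ge 2r+1$ (Theorem \ref{th:rank}). The general rank bound for semidefinite programs \cite{pataki} gives only about $\sqrt{2mn}$. For matched noise, under a nonresonance condition, the inverse problem reduces to one forward problem of dimension $n-m$. Policy iteration solves it from any positive definite weight strictly below an equivalent one (Theorem \ref{th:pi}).

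Secondly, our main result (Theorem \ref{th:univ}) shows that every unmatched pair $(B,D)$, with further states appended, can encode every strict LMI. A solution of the LMI is read off from any positive definite equivalent weight. Thus an algorithm that solves the IRL problem of \cite{sunjia} for all single-input systems also solves all strictly feasible LMIs. We deduce that the decision problem is equivalent to semidefinite feasibility (Corollary \ref{co:sdp}). For reachable systems, we also obtain an exponential gap between the unmatched and the matched nonresonant case in the logarithm of the size of the weights (Corollary \ref{co:size}). None of our proofs uses the convergence results of the IRL papers above.

Section 2 states the problem. Section 3 contains the criterion, the rank theorem and the policy iteration. Section 4 proves universality and its consequences, and Section 5 gives an exact example.

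Notations: $\Sym^n$ is the space of real symmetric $n\times n$ matrices, with the trace inner product and the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $|u|_R^2=u^\top Ru$, $\|\cdot\|$ for the spectral norm, and $e_i$ for the standard basis vectors. $W$ is a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$. The space $L^2_{\mathbb F}$ consists of the progressively measurable processes $v$ with $\|v\|_2^2=\E\int_0^\infty|v|^2ds<\infty$.

\section{Problem formulation and preliminaries}

\subsection{Target feedback}

The expert and the learner share the dynamics
\begin{equation}\label{sde}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(0)=x\in\R^n,\quad u(s)\in\R^m .
\end{equation}
The expert applies $u=KX$. Put $F=A+BK$, $G=C+DK$ and
\[
\cL(P)=F^\top P+PF+G^\top PG,\qquad \cL^*(\Sigma)=F\Sigma+\Sigma F^\top+G\Sigma G^\top .
\]
The pair $(F,G)$ is \emph{stable}, and $K$ is a \emph{stabilizer}, if all solutions of $dX=FXds+GXdW$ satisfy $\E|X(s)|^2\to0$.

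\begin{assumption}
$B$ has rank $m$, and $K$ is a stabilizer.
\end{assumption}

In constructions we prescribe $F,G,B,D,K$ and set $A=F-BK$, $C=G-DK$. We use the following standard facts.

\begin{lemma}[\cite{rami,damm}]\label{le:lyap}
The following are equivalent: $(F,G)$ is stable; all eigenvalues of $\cL$ have negative real part; $\cL(P)<0$ for some $P>0$; $\cL^*(\Sigma)<0$ for some $\Sigma>0$. In this case, $-\cL^{-1}$ and its adjoint preserve positive semidefiniteness and definiteness, and adding $L^2_{\mathbb F}$ inputs to the drift and diffusion gives $X\in L^2_{\mathbb F}$ with $\E|X(s)|^2\to0$. For any pair $(F,G)$, the spectral abscissa of $\cL^*$ is an eigenvalue with a nonzero eigenvector $\Sigma\ge0$.
\end{lemma}

\subsection{Equivalent weights and the IRL problem}

The learner fixes $R>0$. A control is admissible if $u,X\in L^2_{\mathbb F}$.

\begin{definition}
A matrix $Q\ge0$ is an \emph{equivalent weight} if, for every $x$, the feedback $u=KX$ minimizes
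\[
J(x;u)=\E\int_0^\infty\big(X^\top QX+|u|_R^2\big)ds
\]
over the admissible controls. The IRL problem is to find such a $Q$.
\end{definition}

The next lemma is the usual Riccati characterization in closed-loop form; compare \cite{sunjia,gunther}.

\begin{lemma}\label{le:eq}
A matrix $Q\ge0$ is an equivalent weight if and only if the solution $P$ of
\begin{equation}\label{lyap}
\cL(P)+Q+K^\top RK=0,
\end{equation}
called its value matrix, satisfies
\begin{equation}\label{stat}
B^\top P+D^\top PG+RK=0 .
\end{equation}
\end{lemma}
\begin{proof}
The admissible controls are $u=KX+v$ with $v\in L^2_{\mathbb F}$. Let $S$ be the left side of \eqref{stat}. It\^o's formula gives
\[
J(x;u)=x^\top Px+\E\int_0^\infty\big(2v^\top SX+v^\top(R+D^\top PD)v\big)ds .
\]
If $S=0$, then $v=0$ is the unique minimizer, because $P\ge0$. Conversely, let $X_0$ be the trajectory for $v=0$. Optimality along $v=\epsilon SX_0$ gives $\|SX_0\|_2=0$ at first order in $\epsilon$. Hence $Sx=0$ for all $x$.
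\end{proof}

Let $r=\rank[B~D]$. Choose $V\in\R^{n\times r}$ whose columns form a basis of $\ran[B~D]$, and write $B=VB_0$, $D=VD_0$.

\begin{definition}
A \emph{multiplier} is a solution $Z\in\R^{r\times n}$ of
\begin{equation}\label{mult}
B_0^\top Z+D_0^\top ZG=RK .
\end{equation}
The noise is \emph{matched} if $D=BN$ for some $N\in\R^{m\times m}$, and \emph{unmatched} otherwise. A matched problem is \emph{nonresonant} if no product of an eigenvalue of $N$ and an eigenvalue of $G$ equals $-1$.
\end{definition}

Equation \eqref{stat} says that $Z=-V^\top P$ is a multiplier, which we call the multiplier of $Q$. In the matched case we take $V=B$, and \eqref{mult} becomes $Z+N^\top ZG=RK$. A nonresonant problem therefore has exactly one multiplier. This covers $D=0$, and more generally $\|N\|\|G\|<1$.

\section{Return difference criterion and low-rank weights}

In this section, we extend Kalman's criterion and his low-rank costs to system \eqref{sde}, and we give a policy iteration for a known multiplier.

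\subsection{Optimality criterion}

We test the closed loop with an $\R^r$-valued input that acts only on the drift:
\begin{equation}\label{test}
dX=(FX+Vv)\,ds+GX\,dW,\qquad X(0)=x,\quad v\in L^2_{\mathbb F}.
\end{equation}
The next lemma is a singular form of the stochastic bounded real lemma \cite{hp}. Its proof follows the available storage argument of Willems \cite{willems}.

\begin{lemma}\label{le:kyp}
Let $\bar Q\ge0$ and $Z\in\R^{r\times n}$. Along \eqref{test}, put
\[
\cI_t(x;v)=\E\int_0^t\big(X^\top\bar QX+2v^\top ZX\big)ds .
\]
Suppose that $\cI_\infty(x;v)\le x^\top\hat Px$ for all $x$ and $v$. Then there are $P\in\Sym^n$ and $H\in\R^{r\times n}$, not depending on $\hat P$, such that
\[
0\le P\le\hat P,\qquad V^\top P=-Z,\qquad \cL(P)+\bar Q+H^\top H=0 .
\]
\end{lemma}
\begin{proof}
For $\delta>0$, consider
\[
\dot P_\delta=\cL(P_\delta)+\bar Q+\delta^{-1}S_\delta^\top S_\delta,\qquad S_\delta=V^\top P_\delta+Z,\qquad P_\delta(0)=0 .
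\]
While the solution exists, It\^o's formula for $X(s)^\top P_\delta(t-s)X(s)$ gives
\[
\cI_t(x;v)-\delta\,\E\int_0^t|v|^2ds=x^\top P_\delta(t)x-\delta\,\E\int_0^t\big|v-\delta^{-1}S_\delta(t-s)X\big|^2ds .
\]
Thus $x^\top P_\delta(t)x$ is the maximum of the left side over $v$. Since $\bar Q\ge0$, extending $v$ by zero to a longer horizon does not decrease the left side. Hence $0\le P_\delta(t)\le\hat P$, the solution is global, and it is nondecreasing in $t$. Its limit $P_\delta(\infty)$ is an equilibrium. By the same variational formula, $P_\delta(\infty)$ increases to some $P\le\hat P$ as $\delta\downarrow0$.

The matrices $H_\delta=\delta^{-1/2}S_\delta(\infty)$ satisfy $H_\delta^\top H_\delta=-\cL(P_\delta(\infty))-\bar Q$, so they are bounded. Let $H$ be a limit point. Finally, $V^\top P+Z=\lim\delta^{1/2}H_\delta=0$.
\end{proof}

\begin{theorem}[Return difference criterion]\label{th:crit}
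A positive definite equivalent weight exists if and only if there are a multiplier $Z$ and $\epsilon>0$ such that, along \eqref{test} with $x=0$,
\begin{equation}\label{rd}
\E\int_0^\infty\big(\epsilon|X|^2+|KX|_R^2+2v^\top ZX\big)ds\le0\qquad\text{for all }v\in L^2_{\mathbb F}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\hat Q$ be an equivalent weight with value matrix $\hat P$ and multiplier $Z$. Along \eqref{test}, It\^o's formula gives
\begin{equation}\label{ident}
\E\int_0^\infty\big(X^\top\hat QX+|KX|_R^2+2v^\top ZX\big)ds=x^\top\hat Px .
\end{equation}
If $\hat Q\ge\epsilon I$, this implies \eqref{rd}.

Conversely, assume \eqref{rd} and put $\bar Q=\frac\epsilon2I+K^\top RK$. Split $X=X_0+X_v$, where $X_0$ has zero input and $X_v$ has zero initial state. Choose $\Theta\in\R^{n\times n}$ with $V^\top\Theta=Z$. It\^o's formula for $X_v^\top\Theta X_0$ yields
\[
\E\int_0^\infty v^\top ZX_0\,ds=-\E\int_0^\infty X_v^\top\big(F^\top\Theta+\Theta F+G^\top\Theta G\big)X_0\,ds .
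\]
Also, $\cI_\infty(0;v)\le-\frac\epsilon2\|X_v\|_2^2$ by \eqref{rd}, and $\|X_0\|_2$ is at most a constant times $|x|$. Expanding $\cI_\infty$, we find constants $c,c'$ such that
\[
\cI_\infty(x;v)\le-\tfrac\epsilon2\|X_v\|_2^2+c\|X_v\|_2|x|+c|x|^2\le c'|x|^2 .
\]
By Lemmas \ref{le:kyp} and \ref{le:eq}, $\frac\epsilon2I+H^\top H$ is an equivalent weight.
\end{proof}

\begin{remark}
If $D=0$, then $Z=RK$. With $u=KX+v$, inequality \eqref{rd} becomes
\[
\E\int_0^\infty|u-KX|_R^2ds\ge\E\int_0^\infty\big(|u|_R^2+\epsilon|X|^2\big)ds .
\]
If also $C=0$, this is the strict time-domain form of Kalman's inequality.
\end{remark}

\subsection{Number of outputs}

A weight $H^\top H$ penalizes the outputs $HX$. Without noise, $m$ outputs suffice. We now determine the number needed for It\^o systems.

\begin{theorem}[Number of outputs]\label{th:rank}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\hat Q$ be an equivalent weight and $0\le Q^0\le\hat Q$. Then $Q^0+H^\top H$ is an equivalent weight for some $H\in\R^{r\times n}$. In particular, there is an equivalent weight of rank at most $r$. In the matched nonresonant case, $H$ can be chosen so that the value matrix is the least among those of all equivalent weights $Q\ge Q^0$.
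\item For every $B,D,R$ with $n\ge2r+1$, there are $A$, $C$ and a stabilizer $K$ such that a positive definite equivalent weight exists and every equivalent weight has rank at least $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Upper bound.} By \eqref{ident}, Lemma \ref{le:kyp} applies to $\bar Q=Q^0+K^\top RK$ and the multiplier of $\hat Q$. It gives $H$ and a value matrix $P\le\hat P$. If the multiplier is unique, then $P$ is the same for all equivalent $\hat Q\ge Q^0$. This proves (i).

\textbf{Lower bound.} Choose $V$ with first column $Be_1$. Let $\mathbf 1\in\R^{n-r}$ be the vector of ones. After a change of state coordinates, $V=\left[\begin{smallmatrix}I_r\\ \mathbf 1e_1^\top\end{smallmatrix}\right]$. Since $n-r>r$, there is $\Gamma\in\R^{r\times(n-r)}$ of rank $r$ with $\Gamma\mathbf 1=0$. For $\mu>0$, set
\[
F=\begin{bmatrix}-\frac12I_r&0\\0&-\mu\Phi\end{bmatrix},\qquad
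G=\begin{bmatrix}0&\Gamma\\0&0\end{bmatrix},\qquad \Phi=\diag(1,\dots,n-r).
\]
In blocks, the equation $-\cL(\Pi)=\Delta$ reads
\begin{equation}\label{blocks}
\Pi_{11}=\Delta_{11},\qquad \Pi_{12}(\tfrac12I+\mu\Phi)=\Delta_{12},\qquad
\mu(\Phi\Pi_{22}+\Pi_{22}\Phi)=\Delta_{22}+\Gamma^\top\Delta_{11}\Gamma .
\end{equation}
So $\cL$ is triangular with negative eigenvalues, and $(F,G)$ is stable. Substitute $P=-\cL^{-1}(\delta I+K^\top RK)$ into \eqref{stat}. The resulting equation holds at $(K,\delta)=(0,0)$, where its derivative in $K$ is multiplication by $R$. By the implicit function theorem, it has a solution $K$ for some $\delta=\delta(\mu)>0$. Then $\delta I$ is an equivalent weight.

Suppose that, along a sequence $\mu\to\infty$, there are equivalent weights $\delta(I+\Delta)$ of rank less than $r$. Then $\Delta\ge-I$. Moreover, $I_r+\Delta_{11}$ is singular, so $\|\Delta_{11}\|\ge1$. The matrix $\Pi=-\cL^{-1}(\Delta)$ satisfies
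\begin{equation}\label{hom}
B^\top\Pi+D^\top\Pi G=0 .
\end{equation}
Pass to a subsequence with $\Delta/\|\Delta\|\to\bar\Delta\ne0$. By \eqref{blocks}, $\Pi/\|\Delta\|\to\diag(\bar\Delta_{11},0)$. Thus \eqref{hom} gives $B_0^\top\bar\Delta_{11}=0$ and $D_0^\top\bar\Delta_{11}\Gamma=0$. Both $\Gamma$ and $[B_0~D_0]$ have rank $r$, so $\bar\Delta_{11}=0$. This forces $\|\Delta\|\to\infty$. Hence $\bar\Delta\ge0$, and therefore $\bar\Delta_{12}=0$.

Multiplying \eqref{hom} by $e_1^\top$ on the left and by $\left[\begin{smallmatrix}0\\ \mathbf 1\end{smallmatrix}\right]\in\ker G$ on the right gives $e_1^\top\Pi_{12}\mathbf 1+\mathbf 1^\top\Pi_{22}\mathbf 1=0$. We multiply by $\mu/\|\Delta\|$ and use \eqref{blocks} to obtain, in the limit,
\[
\sum_{i,j}\frac{(\bar\Delta_{22})_{ij}}{i+j}=0 .
\]
The matrix $[1/(i+j)]$ is positive definite and $\bar\Delta_{22}\ge0$. Hence $\bar\Delta=0$, a contradiction. So (ii) holds for all large $\mu$.
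\end{proof}

\subsection{IRL policy iteration}

Once the multiplier is known, the remaining problem is a forward stochastic LQ problem on $\R^n/\ran V$. This order reduction is familiar from singular control \cite{clements}. The policies of the reduced problem are the subspaces complementary to $\ran V$. Algorithm \ref{algo} is Kleinman's iteration \cite{kleinman,damm} for these policies.

\begin{algorithm}[ht]
\caption{Model-based IRL policy iteration for a given multiplier.}\label{algo}
\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}
\begin{algorithmic}[1]
\Require Take $Q^0>0$ and a multiplier $Z$. Solve $\cL^*(\Sigma)=-I$. Set $\mathcal U^0=\ker(V^\top\Sigma^{-1})$ and $i=0$.
\Repeat
\State (Evaluation) Find $P^i\in\Sym^n$ with $V^\top P^i=-Z$ such that the quadratic form of
\[
\Delta^i=-\cL(P^i)-Q^0-K^\top RK
\]
vanishes on $\mathcal U^i$.
\State (Subspace update) $\mathcal U^{i+1}=\ker(V^\top\Delta^i)$.
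\State (Weight construction) $Q^{i+1}=Q^0+\Delta^i$, and $i\leftarrow i+1$.
\Until{$Q^i>0$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite termination]\label{th:pi}
Let $0<Q^0<\hat Q$ for some equivalent weight $\hat Q$, and let $Z$ be the multiplier of $\hat Q$. (In the matched nonresonant case, $Z$ is the unique solution of \eqref{mult}.) Then each step of Algorithm \ref{algo} is uniquely defined. Without the stopping rule, $P^i$ is nondecreasing and $Q^i\to Q^0+H^\top H$ with $\rank H=r$. Hence the algorithm stops after finitely many steps, and its output is an exact equivalent weight.
\end{theorem}
\begin{proof}
Let $\hat P$ be the value matrix of $\hat Q$, and let $\hat\Delta=\hat Q-Q^0>0$. If $r=n$, then $P^i=\hat P$ and the claim is immediate. Otherwise, take $L\in\R^{(n-r)\times n}$ with kernel $\ran V$. The symmetric solutions of $V^\top P=-Z$ are $P=\hat P-L^\top YL$ with $Y\in\Sym^{n-r}$, and they give $\Delta=\hat\Delta+\cL(L^\top YL)$.

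Each complement of $\ran V$ is the range of a unique $U$ with $LU=I$. Let $\cL_U$ be the Lyapunov operator of the pair $(LFU,LGU)$. Then
\begin{equation}\label{red}
U^\top\Delta U=U^\top\hat\Delta U+\cL_U(Y),\qquad
V^\top\Delta V=V^\top\hat\Delta V+(LGV)^\top Y(LGV).
\end{equation}
The subspace $\mathcal U^0$ corresponds to $U_0=\Sigma L^\top\Sigma_1^{-1}$, where $\Sigma_1=L\Sigma L^\top$. Since $U_0\Sigma_1U_0^\top\le\Sigma$, we have $\cL_{U_0}^*(\Sigma_1)\le L\cL^*(\Sigma)L^\top<0$. So $\cL_{U_0}$ is stable.

Suppose that $\cL_{U_i}$ is stable. By \eqref{red}, the evaluation step has a unique solution $Y_i>0$, and $V^\top\Delta^iV\ge V^\top\hat\Delta V>0$. Hence $\mathcal U^{i+1}$ is the range of
\begin{equation}\label{upd}
U_{i+1}=U_0-V(V^\top\Delta^iV)^{-1}V^\top\Delta^iU_0 .
\end{equation}
This matrix minimizes $U^\top\Delta^iU$ over all right inverses of $L$, so $U_{i+1}^\top\Delta^iU_{i+1}\le U_i^\top\Delta^iU_i=0$. By \eqref{red}, $\cL_{U_{i+1}}(Y_i)<0$, so $\cL_{U_{i+1}}$ is stable. Also $\cL_{U_{i+1}}(Y_i-Y_{i+1})\le0$, so $Y_{i+1}\le Y_i$.

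Thus $Y_i$ and $\Delta^i$ converge, and so does $U_i$ by \eqref{upd}. The limits satisfy $U_*^\top\Delta^*U_*=0$, $V^\top\Delta^*U_*=0$ and $V^\top\Delta^*V>0$. Hence $\Delta^*\ge0$ has rank $r$, and $Q^i>0$ for all large $i$. Every pair $(P^i,Q^{i+1})$ satisfies \eqref{lyap} and \eqref{stat}, so the output is an equivalent weight.
\end{proof}

\section{Universality under unmatched noise}

For unmatched noise, \eqref{mult} consists of $mn$ equations in $rn>mn$ unknowns. In this section, we show that choosing a suitable multiplier can require solving an arbitrary LMI.

\subsection{A system that stores a symmetric matrix}

Let $\cB=\Sym^{k_1}\oplus\dots\oplus\Sym^{k_q}$ be a space of block diagonal matrices, and let $\nu=\sum_jk_j(k_j+1)$. We construct a system whose stationary second moments form a copy of the positive semidefinite cone of $\cB$.

Identify $\R^\nu$ with the tuples $\xi=(\Xi_j)_{j\le q}$, where $\Xi_j\in\R^{(k_j+1)\times k_j}$, under the Frobenius inner product. Let $\Lambda_j$ be the skew-symmetric tridiagonal matrix of order $k_j+1$ with ones on the subdiagonal. For $Y=\diag(Y_j)\in\cB$, define
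\begin{gather*}
\Lambda\xi=(\Lambda_j\Xi_j)_j,\qquad G_0\xi=(j\,e_1e_1^\top\Xi_j)_j,\qquad F_0=\Lambda-\tfrac12G_0^2,\\
\sigma(Y)\xi=(\Xi_jY_j)_j,\qquad h=\left(\begin{bmatrix}0\\ I_{k_j}\end{bmatrix}\right)_j,\qquad h_Y=\sigma(Y)h .
\end{gather*}
Then $\Lambda$ is skew-symmetric, while $G_0$ and $\sigma(Y)$ are symmetric. Let $\cL_0$ be the Lyapunov operator of $(F_0,G_0)$ on $\Sym^\nu$. Part (iii) below uses the description of stationary states by a commutant, which is known from quantum dynamical semigroups \cite{frigerio}.

\begin{lemma}\label{le:store}
For $Y,Y'\in\cB$, the following statements hold.
\begin{enumerate}[(i)]
\item $F_0+F_0^\top+G_0^2=0$. The matrix $\sigma(Y)$ commutes with $G_0$ and has the same set of eigenvalues as $Y$.
\item $G_0h_Y=0$, $\;h_Y^\top h_{Y'}=\tr(YY')$ and $h_{Y'}^\top\sigma(Y)h_{Y'}=\tr(Y(Y')^2)$.
\item $\ker\cL_0^*=\sigma(\cB)$.
\item Let $\Psi\in\Sym^\nu$ and $0<M\in\cB$ satisfy $\tr(\Psi\sigma(Y))=\tr(MY)$ for all $Y\in\cB$. Then $\Psi-\cL_0(P_0)>0$ for some $P_0\in\Sym^\nu$.
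\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow directly from the definitions.

In commutator notation, $\cL_0^*(\Sigma)=[\Lambda,\Sigma]-\frac12[G_0,[G_0,\Sigma]]$. This vanishes on $\sigma(\cB)$. Conversely, $-2\tr(\Sigma\cL_0^*(\Sigma))$ is the squared Frobenius norm of $[G_0,\Sigma]$. So a matrix $\Sigma\in\ker\cL_0^*$ commutes with $G_0$, and then also with $\Lambda$.

The spectral projection of $G_0$ for the eigenvalue $j$ multiplies $\Xi_j$ by $e_1e_1^\top$ and annihilates the other components. Hence $\Sigma$ commutes with left multiplication of the $j$-th component alone by $\Lambda_j^ae_1e_1^\top\Lambda_j^b$, for all $a,b\ge0$. These matrices span all matrices of order $k_j+1$, because the vectors $\Lambda_j^ae_1$ span $\R^{k_j+1}$. Therefore $\Sigma$ acts on each component by right multiplication by some $Y_j$. Symmetry of $\Sigma$ gives $Y_j=Y_j^\top$, which proves (iii).

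For (iv), obtain $Y'>0$ from $M$ by dividing its $j$-th block by $k_j+1$. Then $\tr(\sigma(Y')\sigma(Y))=\tr(MY)$ for all $Y\in\cB$. By (iii), $\Psi-\sigma(Y')$ is orthogonal to $\ker\cL_0^*$, so it equals $\cL_0(P_0)$ for some $P_0$. Finally, $\sigma(Y')>0$.
\end{proof}

\subsection{Every LMI is an IRL problem}

\begin{theorem}[Universality]\label{th:univ}
Let $B,D\in\R^{n_0\times m}$ satisfy $\rank B=m$ and $\ran D\not\subseteq\ran B$, and let $R>0$. Let
\[
M(y)=M_0+y_1M_1+\dots+y_pM_p,\qquad M_0,\dots,M_p\in\cB .
\]
Append $\nu+p+1$ zero rows to $B$ and $D$. Then there are matrices $A,C$, a stabilizer $K$ and a vector $d\in\ran D$ with the following property. If $\pi(Q)$ denotes the last $p$ entries of $Qd$, then
\begin{align}
\{\pi(Q): Q>0\text{ is an equivalent weight}\}&=\{y:M(y)>0\},\label{open}\\
\{\pi(Q): Q\ge0\text{ is an equivalent weight}\}&\subseteq\{y:M(y)\ge0\}.\label{closed}
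\end{align}
\end{theorem}
\begin{proof}
We first treat $m=1$, $n_0=2$, $B=e_1$, $D=e_2$ and $R=1$.

\textbf{Construction.} Multiplying $M$ by a positive constant, we may assume that $M_0\le I$. Put $S=(I-M_0)^{1/2}$ and $\kappa=h_{S-I}$. Let $\Gamma\in\R^{p\times\nu}$ have rows $-\frac12h_{M_i}^\top$, $i=1,\dots,p$. The state is
\[
X=(\eta,\zeta,\xi,\theta,\tau)\in\R\times\R\times\R^\nu\times\R\times\R^p .
\]
Set $KX=\kappa^\top\xi$. With $v=u-KX$, we define $dX=(FX+Bv)ds+(GX+Dv)dW$ by
\begin{equation}\label{gadget}
\begin{aligned}
d\eta&=(-\tfrac12\eta-h^\top\xi+v)\,ds, &\qquad d\zeta&=-\tfrac12\zeta\,ds+v\,dW,\\
d\xi&=(F_0\xi+h\eta)\,ds+G_0\xi\,dW, & d\theta&=-\tfrac12\theta\,ds+\eta\,dW,\\
d\tau&=-\tfrac12\tau\,ds+\Gamma\xi\,dW .
\end{aligned}
\end{equation}
We take $d=D$, so that $\pi(Q)=Q_{\tau\zeta}$.

\textbf{Stability.} Let $v=0$. The subsystem $(\eta,\xi)$ is autonomous. Let $\alpha$ be the spectral abscissa of its second-moment operator, with a nonzero eigenvector $\Sigma\ge0$. Taking traces and using Lemma \ref{le:store}(i) gives $\alpha\tr\Sigma=-\Sigma_{\eta\eta}$.

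If $\alpha\ge0$, then $\alpha=0$ and $\Sigma=\diag(0,\Sigma_0)$. The eigenvalue equation becomes $\cL_0^*(\Sigma_0)=0$, $\Sigma_0h=0$. So $\Sigma_0=\sigma(Y)$ with $\tr Y^2=|h_Y|^2=0$, which contradicts $\Sigma\ne0$. Hence $\alpha<0$. The second moments of $\zeta,\theta,\tau$ solve stable linear equations with exponentially decaying inputs. Thus $K$ is a stabilizer.

\textbf{The optimality equations.} For \eqref{gadget}, equation \eqref{stat} reads
\begin{gather}
P_{\xi\eta}+G_0P_{\xi\zeta}+\Gamma^\top P_{\tau\zeta}+\kappa=0,\label{c1}\\
P_{\eta\eta}+P_{\theta\zeta}=0,\qquad P_{\eta\zeta}=0,\qquad P_{\eta\theta}=0,\qquad P_{\eta\tau}=0 .\label{c2}
\end{gather}
On the directions $\zeta$ and $\tau$, the matrix $F$ acts as $-\frac12I$, while $G$ and $K$ vanish. So \eqref{lyap} gives $Q_{\tau\zeta}=P_{\tau\zeta}$.

Suppose that \eqref{c1} holds, and write $y=P_{\tau\zeta}$ and $g=P_{\xi\eta}$. By Lemma \ref{le:store}(ii), for every $Y\in\cB$,
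\begin{equation}\label{key}
2h_Y^\top g-\kappa^\top\sigma(Y)\kappa
=\tr\Big(\Big[\sum_{i=1}^py_iM_i-2(S-I)-(S-I)^2\Big]Y\Big)=\tr(M(y)Y).
\end{equation}

\textbf{From weights to solutions.} Let $Q$ be an equivalent weight with value matrix $P$, so that $y=\pi(Q)$. For $0\le Y\in\cB$, put
\[
\Sigma_Y=\diag\big(0,\,0,\,\sigma(Y),\,0,\,\Gamma\sigma(Y)\Gamma^\top\big)\ge0 .
\]
We compute $\cL^*(\Sigma_Y)$. Its $\xi\xi$ block is $\cL_0^*(\sigma(Y))=0$. Its $\xi\tau$ block is $G_0\sigma(Y)\Gamma^\top=\sigma(Y)G_0\Gamma^\top=0$. In its $\tau\tau$ block, the drift and diffusion terms cancel. Only the $\xi\eta$ block, which equals $-h_Y$, and its transpose remain. By \eqref{lyap} and \eqref{key},
\[
\tr(Q\Sigma_Y)=-\tr(P\cL^*(\Sigma_Y))-\kappa^\top\sigma(Y)\kappa=\tr(M(y)Y).
\]
Since $\Sigma_Y\ne0$ for $Y\neq0$, this proves \eqref{closed} and the inclusion $\subseteq$ in \eqref{open}.

\textbf{From solutions to weights.} Let $M(y)>0$. Put $g=-\Gamma^\top y-\kappa$ and $\Psi=hg^\top+gh^\top-\kappa\kappa^\top$. The computation \eqref{key} shows that $\tr(\Psi\sigma(Y))=\tr(M(y)Y)$ for all $Y\in\cB$. By Lemma \ref{le:store}(iv), $\Psi-\cL_0(P_0)>0$ for some $P_0$. For $a,\epsilon,c>0$, define $P$ by
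\begin{equation}\label{Pform}
X^\top PX=\xi^\top P_0\xi+2\eta\,g^\top\xi+a(\eta^2+|\xi|^2)+\epsilon(\theta^2+|\tau|^2)+2\zeta(y^\top\tau-a\theta)+c\zeta^2 .
\end{equation}
This matrix satisfies \eqref{c1} and \eqref{c2}. Let $Q=-\cL(P)-K^\top K$, so that $\pi(Q)=y$. The hyperplane $\zeta=0$ is invariant under $F$ and $G$. On it,
\[
X^\top QX=\xi^\top\big(\Psi-\cL_0(P_0)\big)\xi+\eta\,\phi(\eta,\xi)+a\eta^2+\epsilon\big(\theta^2+|\tau|^2-\eta^2-|\Gamma\xi|^2\big),
\]
where the linear form $\phi(\eta,\xi)=g^\top\xi-2h^\top P_0\xi-2g^\top(F_0\xi+h\eta)$ does not depend on $a,\epsilon,c$.

Choose $a$ so large that the first three terms are positive definite in $(\eta,\xi)$. Then choose $\epsilon$ so small that $Q$ is positive definite on the hyperplane. The parameter $c$ only adds $c\zeta^2$ to $X^\top QX$, so $Q>0$ for large $c$. By Lemma \ref{le:eq}, $Q$ is an equivalent weight. This proves \eqref{open}.

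\textbf{General input matrices.} Since the noise is unmatched, some linear form $\zeta$ on $\R^{n_0}$ satisfies $\zeta B=0$ and $\zeta D\ne0$. A linear change of input gives $R=I$. After a further orthogonal change of input and a rescaling of $\zeta$, we have $\zeta D=e_1^\top$.

Write $B=[b~B']$ and $D=[d~D']$. The columns of $[b~B'~d]$ are independent, so some linear form $\eta$ satisfies $\eta b=1$, $\eta B'=0$ and $\eta d=0$. We use coordinates $(\eta,\zeta,w)$ for the decomposition
\[
\R^{n_0}=\R b\oplus\R d\oplus\mathcal W,\qquad \mathcal W=\ker\eta\cap\ker\zeta .
\]
The columns of $B'$ lie in $\mathcal W$, and those of $D'$ lie in $\R b\oplus\mathcal W$. Extend the matrices $F$ and $G$ of \eqref{gadget} by $-\frac12I$ and $0$ on $\mathcal W$. The extended pair is stable. Regarding $B'$ as a map into $\mathcal W$, set
\[
KX=(\kappa^\top\xi,\,-\delta B'^\top w),\qquad\text{where }\delta>0\text{ and }\delta B'B'^\top<I .
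\]
The first row of \eqref{stat} still gives \eqref{c1}, and $Q_{\tau\zeta}=P_{\tau\zeta}$ still holds. So the passage from weights to solutions is unchanged, with $\Sigma_Y$ extended by zero.

For the converse, add $\delta|w|^2$ to \eqref{Pform}. This adds the positive definite block $\delta I-\delta^2B'B'^\top$ to $Q$, and it preserves the first row of \eqref{stat}. In the other rows, $B'^\top PX=\delta B'^\top w$ cancels the gain term. It remains to check that $D'^\top PG=0$. The vector $GX$ has no $w$ component, so it is $P$-orthogonal to $\mathcal W$. Moreover, $b^\top PGX=g^\top G_0\xi=0$ by Lemma \ref{le:store}(ii), because $g=h_Y$ for some $Y\in\cB$. Hence \eqref{stat} holds.
\end{proof}

\begin{remark}
If the LMI is strictly feasible, then $K$ is the optimal gain of an expert with $Q_T>0$ and $R_T=R$. So the theorem applies within the setting of \cite{sunjia}, even when the learner knows the model and the expert's control weight.
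\end{remark}

\subsection{Complexity of the IRL problem}

\emph{Semidefinite feasibility} asks, for rational symmetric matrices $E_i$, whether $E_0+\sum_iz_iE_i\ge0$ has a real solution. We use the bit model of computation.

\begin{corollary}[Equivalence with semidefinite feasibility]\label{co:sdp}
For rational $(A,B,C,D,K,R)$, deciding whether an equivalent weight exists is polynomial-time Turing equivalent to semidefinite feasibility. The same holds for positive definite equivalent weights. Both statements remain true for $m=1$ and $R=1$.
\end{corollary}
\begin{proof}
By Lemma \ref{le:eq}, the first problem is a semidefinite feasibility problem. So is the second, since it asks for $(P,t)$ with
\[
-\cL(P)-tK^\top RK\ge I,\qquad t\ge1,\qquad B^\top P+D^\top PG+tRK=0 .
\]

Conversely, let $M_1,\dots,M_p$ be rational, and take $M_0=-3I$ in \eqref{gadget}. Then $S=2I$, so the system is rational and computable in polynomial time. By scaling $y$, the three inequalities $\sum_iy_iM_i>0$, $M(y)>0$ and $M(y)\ge0$ are solvable simultaneously. By Theorem \ref{th:univ}, each of our two problems therefore decides whether a rational subspace of symmetric matrices contains a positive definite matrix.

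It remains to reduce semidefinite feasibility to this question, which is a standard argument. By \cite{pk}, a feasible instance has a solution with $|z_i|\le2^{2^l}$, where $l\ge1$ is a fixed polynomial in the input size. Consider the homogeneous system
\begin{gather*}
t_lE_0+\sum_iz_iE_i\ge0,\qquad -\lambda\le z_i\le\lambda,\qquad t_0\ge\lambda/2,\\
t_j\le\lambda\quad(0\le j\le l),\qquad
\begin{bmatrix}\lambda&t_j\\t_j&t_{j+1}\end{bmatrix}\ge0\quad(0\le j<l).
\end{gather*}
If $\lambda=0$, all variables vanish. If $\lambda>0$, then $t_l>0$, and $z/t_l$ solves the original instance. Conversely, a solution $z^*$ within the stated bound gives $\lambda=1$, $t_j=2^{-2^j}$ and $z=t_lz^*$.

Write the system as one block diagonal LMI. Its matrix is an injective linear function of $(\lambda,t,z)$, with a rational range $\mathcal S$. The instance is feasible exactly when $\mathcal S$ contains a nonzero positive semidefinite matrix. By separation, this holds exactly when $\mathcal S^\perp$ contains no positive definite matrix.
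\end{proof}

For $m=1$, the choice $R=1$ is only a normalization, so the corollary concerns Kalman's question of whether a gain is optimal at all. Simple stochastic games and parity games reduce in polynomial time to semidefinite feasibility \cite{bls}. An exact polynomial-time optimality test would therefore solve these games in polynomial time.

The next separation needs no complexity assumption. Call the closed loop \emph{reachable} if the solution of $\cL^*(\Sigma)+BB^\top+DD^\top=0$ is positive definite.

\begin{corollary}[Size of equivalent weights]\label{co:size}
\leavevmode
\begin{enumerate}[(i)]
\item For a reachable, matched and nonresonant problem with rational data of bit size $\beta$, every equivalent weight satisfies $\|Q\|\le2^{\mathrm{poly}(\beta)}$.
\item For every $l\ge1$, there is a reachable unmatched problem with $m=1$, $R=1$ and $n=7l+7$, whose data are multiples of $\frac12$ of absolute value at most $(l+1)^2$, such that a positive definite equivalent weight exists and every equivalent weight satisfies $\|Q\|>2^{2^l}$.
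\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $\Sigma>0$ be the matrix in the definition of reachability. Since $B^\top P=-Z$ and $D=BN$,
\[
\tr(Q\Sigma)\le\tr\big(P(BB^\top+DD^\top)\big)=-\tr\big(ZB(I+NN^\top)\big).
\]
The matrices $N$, $Z$, $\Sigma$ and $\Sigma^{-1}$ are unique solutions of rational linear systems of polynomial size. They therefore have polynomial bit size, and the bound follows.

(ii) We use Khachiyan's repeated squaring; see \cite{pk}. In \eqref{gadget}, take $M_0=-3I$ and $p=l+2$ variables $y_0,\dots,y_{l+1}$. Let the linear part of $M(y)$ have the blocks
\[
y_1-2y_0,\qquad \begin{bmatrix}y_0&y_j\\y_j&y_{j+1}\end{bmatrix}\quad(1\le j\le l).
\]
Then $\nu=6l+2$ and $n=\nu+p+3=7l+7$, and the data have the stated size. The LMI is strictly feasible. Any solution of $M(y)\ge0$ has $y_0\ge3$, $y_1/y_0>2$ and $y_{j+1}/y_0>(y_j/y_0)^2$. By Theorem \ref{th:univ}, every equivalent weight thus has an entry $y_{l+1}>2^{2^l}$.

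Finally, substitution shows that $\Sigma=\diag(1,1,I_\nu,1,\Gamma\Gamma^\top)$ solves $\cL^*(\Sigma)+BB^\top+DD^\top=0$. By Lemma \ref{le:store}(ii), $4\Gamma\Gamma^\top$ is the Gram matrix of the coefficient matrices of the variables. These are linearly independent, so $\Sigma>0$.
\end{proof}

\begin{remark}
The results of this section are worst-case statements about exact imitation. They do not prevent approximate solution by semidefinite programming. We do not claim a polynomial iteration bound for Algorithm \ref{algo}. Theorems \ref{th:crit} and \ref{th:rank} cover matched resonant problems, but we do not classify their complexity.
\end{remark}

\section{Numerical example}

We close with an exact example in which an expert with one input cannot be explained by one output. Let $R=1$ and
\[
A=\begin{bmatrix}0&\frac32&0\\0&-1&-1\\0&1&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
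C=\begin{bmatrix}0&-1&2\\ \frac12&\frac32&0\\0&1&0\end{bmatrix},\quad
D=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad
K=\begin{bmatrix}-\frac12&-\frac32&0\end{bmatrix}.
\]
The positive definite matrices
\[
Q_T=\begin{bmatrix}\frac14&-\frac34&0\\-\frac34&\frac{11}4&0\\0&0&1\end{bmatrix},\qquad
P_T=\begin{bmatrix}\frac12&0&0\\0&11&\frac32\\0&\frac32&\frac{27}2\end{bmatrix}
\]
satisfy \eqref{lyap} and \eqref{stat}. Hence $K$ is a stabilizer and is optimal for $Q_T$.

For a general $P$, equation \eqref{stat} says that $P_{11}=\frac12$, $P_{23}=\frac32$ and $P_{13}+2P_{12}=0$. Equation \eqref{lyap} gives
\[
Q_{11}=P_{11}-\tfrac14,\qquad Q_{13}=P_{12}+\tfrac12P_{13},\qquad Q_{33}=2P_{23}-4P_{11}.
\]
So the equivalent weights are exactly the matrices $Q\ge0$ with $Q_{11}=\frac14$, $Q_{13}=0$ and $Q_{33}=1$. All of them have rank at least two, and $\diag(\frac14,0,1)$ attains the bound $\rank[B~D]=2$ of Theorem \ref{th:rank}.

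\end{document}
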